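# Hubs-First Distributed Maximal Independent Set on Chung–Lu Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed greedy algorithm for maximal independent set (MIS) in which every vertex waits for its neighbours of higher degree, with ties broken at random. The network is the Chung–Lu graph with weights proportional to $(n/v)^{1/(\beta-1)}$, for fixed $\beta>2$. With probability tending to one, the number of phases is $(\frac12+o(1))\frac{\log n}{\log\log n}$ for $\beta>3$, it is $\Theta(\log n)$ for $\beta=3$, and it is

$$(1+o(1))\,\frac e4\,(3-\beta)\Big(\frac{\beta-2}{\beta-1}\Big)^2\log^2 n\qquad\text{for }2<\beta<3.$$

In the last range, giving priority to hubs is therefore asymptotically slower than random priorities are on the worst graph. We prove two further facts in this range. Between degrees $2\log^2n$ and $n^{(\beta-2)/(\beta-1)}/\log n$, the selected vertices follow a power law of exponent $3$ with a logarithmic correction. Also, if the priorities are kept and any one selected vertex of degree at least $\exp(C\sqrt{\log n})$ is deleted, then $\Omega(n/\log^4n)$ vertices change their output.

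## 1. Introduction

### 1.1 Scale-free networks

A network is called scale-free when the fraction of its vertices of degree $k$ decays like $k^{-\beta}$. A basic model is the inhomogeneous random graph of Chung and Lu [8]. Its edges are independent, with probabilities proportional to the product of the weights of their ends. For $2<\beta<3$ the degrees have bounded mean and unbounded variance, and the vertices of high degree, the *hubs*, are densely joined to one another.

### 1.2 Distributed MIS

An MIS of any $n$-vertex graph can be found in $O(\log n)$ rounds by the algorithms of Luby [17] and of Alon, Babai and Itai [1]. Khoury and Schild [16] showed that $\Omega(\log n/\log\log n)$ rounds are needed in the worst case. On hyperbolic random graphs, a geometric scale-free model, Maus et al. [18] obtain $\mathrm{poly}(\log\log n)$ rounds.

A particularly simple algorithm fixes one order of the vertices. In each phase it selects every undecided vertex that precedes its undecided neighbours. Coppersmith, Raghavan and Tompa [9] analysed it on $G(n,p)$. Calkin and Frieze [5] proved an $O(\log n)$ bound there, and Calkin, Frieze and Kučera [6] matched it for most densities. For a uniformly random order on an arbitrary graph, Blelloch, Fineman and Shun [3] proved $O(\log^2n)$, and Fischer and Noever [10] proved the tight bound $O(\log n)$. The random order is also stable: a single change of the graph alters $O(1)$ outputs in expectation [7].

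Orders that depend on the degrees are less well understood. Decreasing degree is a classical rule for electing cluster heads [12], and Basagni [2] bounds the time of such priority rules by a topological parameter of the network. The same order is used in parallel colouring, where adversarial inputs make it slow [13]. On random graphs with given degrees, the *size* of greedy independent sets has been studied for the random order [4] and for the minimum-degree rule [15].

Our starting point is the work of Heydari, Taheri and Kavousi [14] on MIS in scale-free networks. One of their algorithms first solves the subgraph induced by the vertices of degree at least $\log n\log^*n$, and then extends the solution. We ask what happens when this principle is applied at every degree threshold:

> *If hubs always decide first, how long does the computation take on a scale-free network, and what does it select?*

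We know of no earlier analysis of this question. No statement of [14] is used in our proofs.

### 1.3 Contributions

The following results hold with probability tending to one, for the graph of Definition 2.1 and for Algorithm 1.

- For $2<\beta<3$, the algorithm takes $(c_\beta+o(1))\log^2n$ phases, where $c_\beta=\frac e4(3-\beta)\big(\frac{\beta-2}{\beta-1}\big)^2$. For $\beta=3$ it takes $\Theta(\log n)$ phases (Theorem 4.7).
- For $\beta>3$, it takes $(\frac12+o(1))\log n/\log\log n$ phases (Theorem 3.3). With the order reversed, $O(\log n/\log\log n)$ phases suffice for every $\beta>2$ (Theorem 3.4).
- For $2<\beta<3$ and $2\log^2n\le d\le n^{(\beta-2)/(\beta-1)}/\log n$, the output has $\Theta(n\log d/d^2)$ vertices of degree at least $d$. We also find the leading constant (Theorem 4.6).
- For $2<\beta<3$, deleting any selected vertex of degree at least $\exp(C\sqrt{\log n})$, with the order kept, changes $\Omega(n/\log^4n)$ outputs (Theorem 5.1).

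Thus neither the speed [10] nor the stability [7] of the random order carries over to the degree order, even on a random input. These results concern this particular algorithm. They are not lower bounds for the MIS problem.

### 1.4 Structure of the paper

Section 2 gives the model, the algorithm and two tools. Section 3 treats $\beta>3$ and the reversed order. Section 4 proves the main theorem, and Section 5 proves the instability. Section 6 concludes.

## 2. Preliminaries

Logarithms are natural, and $[m]=\{1,\dots,m\}$. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to $1$. Implicit constants may depend on the fixed parameters, and $n$ is assumed large.

**Definition 2.1** (Chung–Lu scale-free network). Fix $\beta>2$ and $\theta>0$. For $v\in[n]$ let $w_v=\theta(n/v)^{1/(\beta-1)}$, and let $W=\sum_vw_v=\Theta(n)$. The graph $G=G_{sf}(\beta)$ contains each pair $uv$ independently with probability $p_{uv}=\min\{1,w_uw_v/W\}$.

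For $x\ge\theta$ we have

$$|\{v:w_v\ge x\}|=\lfloor n(\theta/x)^{\beta-1}\rfloor,\qquad \sum_{w_v\ge x}w_v=O(Wx^{2-\beta}).\tag{1}$$

Put $\sigma(U)=\sum_{v\in U}w_v^2/W$. For large $x$, the vertices of weight at most $x$ have $\sigma=O(x^{3-\beta})$ if $\beta<3$, $\sigma=O(\log x)$ if $\beta=3$, and $\sigma=O(1)$ if $\beta>3$. The weights in $V_0=\{v:v>n/2\}$ lie in $[\theta,2\theta]$.

**Algorithm 1** (Hubs-first MIS).

> **Input:** A graph $G$. **Output:** An MIS $I$.
>
> 1. Each vertex draws an independent uniform label in $[0,1]$. The vertices are ordered by decreasing degree in $G$, with ties broken by increasing label.
> 2. While some vertex is undecided, run a *phase*. Every undecided vertex that precedes all its undecided neighbours joins $I$. Then the undecided neighbours of these vertices are rejected.

Let $R$ be the number of phases. Step 1 takes one communication round, and each phase takes two. A vertex is in $I$ exactly when it has no earlier neighbour in $I$. A path is *monotone* if each of its vertices precedes the next.

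The first tool is a standard martingale form of the Chernoff bound.

**Lemma 2.2.** Let $\xi_1,\xi_2,\ldots\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. Put $X_i=\sum_{j\le i}\xi_j$, and call $\Lambda_i=\sum_{j\le i}E[\xi_j\mid\mathcal F_{j-1}]$ its *compensator*. Let $0<\eta\le1$ and $r>0$. With probability at least $1-2e^{-\eta r}$,

$$(1-\eta)\Lambda_i-r\le X_i\le(1+\eta)\Lambda_i+r\quad\text{for all }i.$$

*Proof.* For real $t$, the process $\exp(tX_i-(e^t-1)\Lambda_i)$ is a nonnegative supermartingale. Apply the maximal inequality with $t=\pm\eta$, using $e^\eta-1\le\eta(1+\eta)$ and $1-e^{-\eta}\ge\eta(1-\eta)$. ∎

Unless stated otherwise, we use this lemma with $\eta=(\log n)^{-1/2}$ and $r=\log^2n$. It then holds a.a.s. for polynomially many processes at once.

The second tool writes the algorithm as the usual alternating fixed-point iteration. For any order, define

$$Z_0=\emptyset,\qquad Z_{k+1}=\{v:\ v\text{ has no earlier neighbour in }Z_k\},\qquad D_k=Z_k\triangle I.$$

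Whether $v$ lies in $I$ or in $Z_k$ depends only on the ordered graph induced by $v$ and its predecessors.

**Lemma 2.3.**

(a) $Z_k\subseteq I$ for even $k$, and $Z_k\supseteq I$ for odd $k$. The set of undecided vertices after phase $t$ is $D_{2t}\cup D_{2t+1}$. In particular, $D_k\neq\emptyset$ implies $R\ge k/2$.

(b) Each vertex of $D_{k+1}$ has an earlier neighbour in $D_k$. So an initial segment of the order that avoids $D_k$ avoids $D_j$ for all $j\ge k$.

(c) If a set $A$ avoids $D_j$ for all $j\ge k$, and no monotone path on $L$ vertices lies outside $A$, then $R\le(k+L)/2$.

*Proof.* A vertex is rejected by the end of phase $t$ exactly when an earlier neighbour has joined by then. It has joined by the end of phase $t+1$ exactly when all its earlier neighbours are rejected by the end of phase $t$. By induction, after phase $t$ the vertices that have joined form $Z_{2t}$, and those not rejected form $Z_{2t+1}$. This gives (a).

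If $Z_k$ and $I$ agree on the earlier neighbours of $v$, then $Z_{k+1}$ and $I$ agree at $v$. This gives (b).

For (c), a vertex of $D_{k+L-1}$ would end a monotone path through $D_k,\dots,D_{k+L-1}$, and this path would avoid $A$. Hence $D_j=\emptyset$ for all $j\ge k+L-1$. ∎

## 3. Computing the MIS in $O(\frac{\log n}{\log\log n})$ phases

In this section we bound $R$ by counting monotone paths, as is done for random orders in [3]. The additional difficulty is that our order depends on the edges.

**Lemma 3.1.** Fix $\delta>0$. Let $U\subseteq[n]$ be a deterministic set with $w_v^2/W\le n^{-\delta}$ for all $v\in U$, and put $\sigma=\sigma(U)$. For $2\le L\le\log^3n$, the expected number of monotone paths on $L$ vertices of $U$ is $O(nL^2(2\sigma)^L/L!)$.

*Proof.* Fix a pattern of $c$ chords of a path with positions $1,\dots,L$. There are at most $L^{2c}$ such patterns. Distinct vertices $v_1,\dots,v_L\in U$ induce the path with exactly these chords with probability at most

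$$\frac W{\theta^2}\,n^{-\delta c}\prod_{i=1}^L\frac{w_{v_i}^2}{W}.\tag{2}$$

Let $Y_i$ be the number of neighbours of $v_i$ outside the path. The $Y_i$ are independent of one another and of the induced graph. With probability at least $1/2$, the vertex $v_i$ has no neighbour among $v_1,\dots,v_L$. Hence $\Pr(Y_i=y)\le2\Pr(\deg v_i=y)$ for every $y$.

There are $h\ge L-2-2c$ interior positions that meet no chord, and at these the degree is $Y_i+2$. If the path is monotone, the pairs ($Y_i$, label of $v_i$) at these positions are in order. At the cost of a factor $2^L$, replace the $Y_i$ by independent variables distributed as $\deg v_i$.

Now sum over all sequences in $U^L$, with the weights $\prod_i w_{v_i}^2/W$. The sum equals $\sigma^L$ times the probability that $h$ independent, identically distributed pairs without ties are in order. That probability is $1/h!\le L^{2c+2}/L!$. Finally, $\sum_c(L^4n^{-\delta})^c=O(1)$. ∎

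Using $L!\ge(L/e)^L$, we obtain the following.

**Corollary 3.2.** Let $U$ be as in Lemma 3.1.

(a) If $\sigma\le\log^2n$, then a.a.s. all monotone paths in $U$ have $O(\sigma+\log n)$ vertices.

(b) If $\sigma=O(\log^\kappa n)$ for a fixed $0\le\kappa<1$, then a.a.s. they have at most $\frac{1+o(1)}{1-\kappa}\cdot\frac{\log n}{\log\log n}$ vertices.

**Theorem 3.3.** For $\beta>3$, a.a.s. $R=(\frac12+o(1))\log n/\log\log n$.

*Proof.* The upper bound follows from Lemma 2.3(c) with $A=\emptyset$, and Corollary 3.2(b) with $U=[n]$ and $\kappa=0$.

For the lower bound, fix $\eta\in(0,1)$ and let $L=\lfloor(1-\eta)\log n/\log\log n\rfloor$. For a sequence $P$ of $L$ distinct vertices of $V_0$, let $A_P$ be the event that $P$ is a path component of $G$ with increasing labels. Then $\Pr(A_P)\ge(\theta^2/W)^{L-1}e^{-O(L)}/L!$, so $\sum_P\Pr(A_P)\ge n^{\eta-o(1)}$.

Distinct sequences that share a vertex give disjoint events. Vertex-disjoint sequences satisfy $\Pr(A_P\cap A_{P'})=(1+O(L^2/n))\Pr(A_P)\Pr(A_{P'})$. By Chebyshev's inequality, a.a.s. some $A_P$ occurs.

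The interior vertices $u_0,\dots,u_{L-3}$ of such a path come in this order, and before its two ends. By induction $u_k\in D_k$, so $R\ge(L-3)/2$. ∎

**Theorem 3.4.** For every $\beta>2$, Algorithm 1 with the order reversed a.a.s. takes $O(\log n/\log\log n)$ phases.

*Proof.* By the same second-moment calculation, a.a.s. $V_0$ contains at least $cn$ isolated vertices, for some constant $c>0$. Let $A=\{v:w_v\ge C\log n\}$. For $v\in A$, let $S_v$ be the set of vertices of $V_0$ that are isolated in $G-v$. This set is independent of the edges at $v$. So the probability that $|S_v|\ge cn$ and $v$ has no neighbour in $S_v$ is at most $\exp(-cn\theta w_v/W)$. This is at most $n^{-2}$ if $C$ is large.

Thus a.a.s. every vertex of $A$ has a neighbour of degree one, and so is decided in the first phase. Apply Lemma 2.3(c) with $k=2$, and Corollary 3.2(b) to the complement of $A$. Reversing the order does not change the lengths of monotone paths. ∎

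## 4. Computing the MIS in $\Theta(\log^2n)$ phases

For $\beta<3$, Lemma 3.1 is useful only for the light vertices. We handle the hubs in three steps. First, we show that their edges remain almost independent after the degrees are revealed. Second, we reveal the hubs in order, define a clock along the way, and show that one unit of clock costs $e/2$ phases. Third, we compute the total clock. The first two steps are valid for every $\beta>2$.

Put $\ell=\log^2n$ and $H=\{v:w_v\ge\ell\}$. Let $\mathcal D$ consist of the degrees in $G$ and the labels of the vertices of $H$. Conditional edge probabilities like those below are known for uniform graphs with given degrees, by switchings [11]. Here Bayes' rule suffices.

**Theorem 4.1.** There is $\varepsilon=o(1)$ such that the following hold a.a.s.

(a) Every vertex outside $H$ has degree less than $2\ell$, and $|\deg v-w_v|\le\varepsilon w_v$ for all $v\in H$.

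(b) The law of $G[H]$ given $\mathcal D$ is within total variation distance $\varepsilon$ of a law $Q$ with the following property. Given the status of any set of other pairs, a pair $uv$ is an edge with probability $(1\pm\varepsilon)\min\{1,\deg u\deg v/W\}$. This probability is $1$ if $\deg u\deg v\ge2W$. The degrees here are those recorded in $\mathcal D$.

*Proof.* Let $\omega=\sum_{v\in H}w_v/W$, which is $o(1)$ by (1). Put $\eta=(\log n)^{-1/4}$ and $\varepsilon_0=4\omega+2\eta$. Call a graph $F$ on $H$ *sparse* if $\deg_Fv\le\varepsilon_0w_v$ for all $v$.

For $v\in H$, let $Y_v$ count the neighbours of $v$ outside $H$. Since $w_1\ell/W=o(1)$, we have $EY_v=(1-\omega)w_v$. Apply Lemma 2.2 with this $\eta$ and $r=\eta\ell$. A.a.s. $G[H]$ is sparse, $|Y_v-w_v|\le\varepsilon_0w_v$ for all $v\in H$, and all degrees outside $H$ are less than $2\ell$. This proves (a).

By Markov's inequality, a.a.s. $\mathcal D$ also satisfies $\Pr(G[H]\text{ is sparse}\mid\mathcal D)=1-o(1)$. Fix such a $\mathcal D$, with recorded degrees $g_v=(1+o(1))w_v$. The $Y_v$ are independent of one another and of $G[H]$. Therefore

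$$\Pr(G[H]=F\mid\mathcal D)\ \propto\ \Pr(G[H]=F)\prod_{v\in H}f_v(\deg_Fv),\qquad f_v(j)=\Pr(Y_v=g_v-j).$$

Fix $v$, and put $o_u=p_{uv}/(1-p_{uv})$ for $u\notin H$. Then $\max_uo_u=o(1)$ and $\sum_uo_u=(1+o(1))w_v$. The probability $\Pr(Y_v=y)$ is proportional to the elementary symmetric polynomial $e_y$ of the $o_u$. For $1\le y\le2w_v$,

$$y\,e_y=\sum_{|S|=y-1}\Big(\prod_{u\in S}o_u\Big)\sum_{u\notin S}o_u=(1+o(1))\,w_v\,e_{y-1}.$$

Hence $f_v(j+1)/f_v(j)=1+o(1)$, uniformly in $v$ and in $0\le j\le\varepsilon_0w_v$. Define

$$Q(F)\ \propto\ \Pr(G[H]=F)\prod_{v\in H}f_v\big(\min\{\deg_Fv,\lfloor\varepsilon_0w_v\rfloor\}\big).$$

Changing one pair changes the product by a factor $1+o(1)$. So, given all other pairs, $uv$ is an edge with $Q$-probability $(1+o(1))p_{uv}$, and with probability $1$ if $p_{uv}=1$. Averaging gives the same for any set of other pairs. By (a), weights may be replaced by degrees.

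Finally, reveal the pairs at $v$ one by one. Under $Q$, the compensator of $\deg_Fv$ is at most $2\omega w_v$. Lemma 2.2 shows that $F$ is sparse with $Q$-probability $1-o(1)$. The two laws agree when conditioned on sparseness, so their distance is $o(1)$. ∎

**Note 1.** From now on we fix a typical $\mathcal D$ and work under $Q$. All estimates are uniform in $\mathcal D$, so a.a.s. statements transfer to $G$. The *hubs* are the vertices of $H$ of degree at least $2\ell$. We rename them $1,\dots,N$ in order, with degrees $d_1\ge\dots\ge d_N$. By Theorem 4.1(a), they a.a.s. form an initial segment of the order, and all other vertices have weight at most $3\ell$. By (1),

$$\sum_{d_i\ge d}d_i=O(Wd^{2-\beta}),\qquad|\{i:d\le d_i<(1+\eta)d\}|=\Omega(Wd^{1-\beta})\tag{3}$$

for fixed $\eta>0$ and $2\ell\le d\le w_1/\log n$.

We now define the clock. Let $a$ be an index, determined by $\mathcal D$, such that $d_{a+1}\le n^{1/2-\delta}$ for a fixed $\delta>0$. After enlarging $\varepsilon=o(1)$, a pair $ij$ with $i,j>a$ is a non-edge with conditional probability

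$$\exp\big(-(1\pm\varepsilon)d_id_j/W\big).\tag{4}$$

For $i>a$ put $q_i=(1+\varepsilon)d_i^2/W$, and put $q=q_{a+1}$. Then $1/n<q_i\le q\le n^{-\delta}$.

Let $\mathcal F_i$ be generated by the graph on $[i]$. Let $\Pi_i(A)$ be the probability, given $\mathcal F_{i-1}$, that $i$ has no neighbour in $A\cap[i-1]$. Then $\pi_i=\Pi_i(I)$ is the conditional probability that $i\in I$. The *clock* is

$$s_i=\sum_{a<j\le i}\pi_jq_j.$$

Note that $s_i$ is $\mathcal F_{i-1}$-measurable.

Let $i>a$, and let $A\subseteq B\subseteq[i-1]$ be $\mathcal F_{i-1}$-measurable. Reveal the pairs from $i$ to $A$, and then those from $i$ to $B\setminus A$ one at a time. Since the degrees are non-increasing, we get

$$\Pi_i(B)\le\Pi_i(A)\,e^{-(1-2\varepsilon)q_i|B\setminus A|},\tag{5}$$

$$\Pi_i(B)\ge\Pi_i(A)\exp\Big(-\sum_{j\in B\setminus A}q_j\Big)\quad\text{if }(B\setminus A)\cap[a]=\emptyset.\tag{6}$$

Write $y_k(i)=\sum_{j\in D_k,\ a<j\le i}q_j$. Let $\phi_k(y)=e^y-1$ for even $k$, and $\phi_k(y)=1-e^{-y}$ for odd $k$.

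**Lemma 4.2.** For $i>a$ and $k\ge0$,

$$Q(i\in D_{k+1}\mid\mathcal F_{i-1})\ge\pi_i\big(1-e^{-(1-2\varepsilon)q_i|D_k\cap[i-1]|}\big).$$

If $D_k\cap[a]=\emptyset$, the same probability is at most $\pi_i\,\phi_k(y_k(i-1))$.

*Proof.* By Lemma 2.3(a), the probability is $\Pi_i(Z_k)-\pi_i$ for even $k$, and $\pi_i-\Pi_i(Z_k)$ for odd $k$. Apply (5) and (6), and use $e^x-1\ge1-e^{-x}$. ∎

While the sets $D_k$ are small, Lemma 4.2 says that each level is roughly the integral of the previous one with respect to the clock. This produces the factor $s^k/k!$, which falls below $1$ near $k=es$. The same mechanism gives the height of a random recursive tree [19]. The next two lemmas prove that this threshold is correct.

**Lemma 4.3.** Fix $\eta\in(0,1)$. A.a.s. $D_k\cap[N]\ne\emptyset$ for some $k\ge(e-\eta)s_N-O(1)$.

*Proof.* For $0\le t\le s_N$, put

$$x_k(t)=|\{i\in D_k:\ a<i\le N,\ s_i\le t\}|\,/\log^3n.$$

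For $s_{i-1}\le u<s_i$, the value $x_k(u)$ counts only hubs before $i$. Since $q\log^4n=o(1)$, Lemma 4.2 gives

$$Q(i\in D_{k+1}\mid\mathcal F_{i-1})\ge(1-o(1))\log^3n\int_{s_{i-1}}^{s_i}\min\{x_k(u),\log n\}\,du.$$

The steps of the clock are at most $q$. So by Lemma 2.2, a.a.s. and uniformly in $k\le3n$ and $t\le s_N$,

$$x_{k+1}(t)\ge(1-o(1))\int_0^t\min\{x_k(u),\log n\}\,du-o(1).\tag{7}$$

By Stirling's formula, we can fix an integer $J$ such that $S=J/(e-\eta)$ satisfies $S^J/J!>1$. Suppose that $x_k(t)\ge1$ and $t+S\le s_N$. Induction on $j\le J$ in (7) gives $x_{k+j}(t+u)\ge u^j/j!-o(1)$ for $0\le u\le S$. Hence $x_{k+J}(t+S)\ge1$.

If $s_N<1$, the lemma holds with $k=0$. Otherwise the hubs $i>a$ with $s_i\le1$ satisfy $\sum\pi_i\ge(1-q)/q$. Since $D_0=I$, Lemma 2.2 gives $x_0(1)\ge1$. Iterating, we reach $k=J\lfloor(s_N-1)/S\rfloor$, which is at most $3n$. ∎

The upper bound is harder, because $e^y-1$ exceeds its linear part. We use a barrier in which this excess is offset by the concavity of $1-e^{-y}$ at the next level. The two effects balance in our favour because $e>2$.

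**Lemma 4.4.** Suppose that $D_2\cap[a]=\emptyset$ with $Q$-probability $1$, and fix $\eta>0$. A.a.s. $D_k\cap[N]=\emptyset$ for all $k$ with $(e+\eta)s_N+2\log n\le k\le\log^3n$.

*Proof.* Fix $\mu>1$ so close to $1$ that $\rho=\mu^2/e$ satisfies $\rho\le1/2$ and $e/\log(1/\rho)\le e+\eta$. Put $K=\lfloor\log^3n\rfloor$ and

$$z_k(s)=\rho^{k-2}e^{es},\qquad b_k(s)=\begin{cases}\log(1+z_k(s))&k\text{ even},\\ z_k(s)&k\text{ odd}.\end{cases}$$

We claim that

$$\phi_k(b_k(s))\le\mu^{-2}\,b_{k+1}'(s)\le z_k(s).\tag{8}$$

For even $k$, all three terms equal $z_k$. For odd $k$,

$$1-e^{-z_k}\le\frac{z_k}{1+z_k/2}\le\frac{z_k}{1+\rho z_k}=\mu^{-2}b_{k+1}'.$$

Let $\tau$ be the first $i\in(a,N]$ at which $y_k(i)>b_k(s_i)$ for some $2\le k\le K$, with $\tau=\infty$ if there is none. It suffices to show that a.a.s. $\tau=\infty$. Indeed, for $k$ in the stated range we then have $y_k(N)\le z_k(s_N)<1/n$, whereas each $q_j$ exceeds $1/n$.

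By Lemma 2.3(b), $D_k$ avoids $[a]$ for all $k\ge2$. So for $i\le\tau$ and $2\le k<K$, Lemma 4.2 bounds the conditional mean of $y_{k+1}(i)-y_{k+1}(i-1)$ by

$$(s_i-s_{i-1})\,\phi_k(y_k(i-1))\le\int_{s_{i-1}}^{s_i}\phi_k(b_k(u))\,du.\tag{9}$$

*Step 1: the barrier is not crossed where it is large.* Apply Lemma 2.2 to the processes $y_k/q$. By (8) and (9), a.a.s.

$$y_k(i)\le b_k(s_i)/\mu+q\log^2n\qquad(3\le k\le K,\ i\le\min\{\tau,N\}).$$

Since $D_2\subseteq I$, a.a.s. we also have, for all $i$,

$$y_2(i)\le\mu s_i+q\log^2n<\log2+es_i/2\le b_2(s_i).$$

The last inequality holds by convexity. On these events, a crossing at $\tau$ occurs at a level $k\ge3$ with $b_k(s_\tau)=O(q\log^2n)$. In particular $b_k(s_\tau)\ge z_k(s_\tau)/2$.

Let $\hat y_k(t)$ be the sum of $q_j$ over all $j\in D_k$ with $a<j\le\min\{\tau,N\}$ and $s_j\le t$. Since $2e^e<31$, the integer $t=\lceil s_\tau\rceil$ then satisfies

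$$z_k(t)\le n^{-\delta/2}\qquad\text{and}\qquad\hat y_k(t)>z_k(t)/31.\tag{10}$$

*Step 2: the barrier is not crossed where it is small.* At most $K^2$ integer pairs $(k,t)$ with $3\le k\le K$ and $t\ge0$ satisfy the first condition of (10). Fix one of them. Put $\nu=\lceil\sqrt{\log n}\rceil$ and $h=k-\nu$. Then $z_h(t)\le e^\nu n^{-\delta/2}\le\mu-1<1$, which also shows that $h>2$.

For $g\ge h$, $u\le t$ and $0\le y\le b_g(u)$, we have $\phi_g(y)\le\mu y$. This is clear for odd $g$. For even $g$ it follows from $e^y-1\le ye^y\le y(1+z_g(u))$.

The event $\{i\le\tau,\ s_i\le t'\}$ is $\mathcal F_{i-1}$-measurable. On it, $y_g(i-1)\le\hat y_g(u)$ for all $u\ge s_{i-1}$. Summing (9) over $i$ and using (8), we obtain for all $t'\le t$

$$E\hat y_{h+1}(t')\le\int_0^{t'}z_h(u)\,du\le\frac{z_h(t')}{e},\qquad E\hat y_{g+1}(t')\le\mu\int_0^{t'}E\hat y_g(u)\,du\quad(h<g<k).$$

Therefore $E\hat y_k(t)\le(\mu/e)^\nu z_h(t)=\mu^{-\nu}z_k(t)$. By Markov's inequality, the probability that some pair satisfies (10) is at most $31K^2\mu^{-\nu}=o(1)$. ∎

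It remains to compute the clock. For $2<\beta<3$, put

$$\alpha=3-\beta,\qquad\gamma=\frac{\beta-2}{\beta-1}<\frac12,\qquad d^*=W/d_1=\Theta(n^\gamma).$$

Let $a$ be the number of hubs of degree at least $2d^*$. Under $Q$, the hubs $2,\dots,a$ are all adjacent to hub $1$. Hence $I\cap[a]=Z_2\cap[a]=\{1\}$, and Lemma 4.4 applies. Define

$$m(d)=\frac1W\sum_{i\in I,\ i>a,\ d_i\ge d}d_i.$$

**Lemma 4.5.** Let $2<\beta<3$. A.a.s., uniformly in $d$,

- $m(d)\le(1+o(1))\,\alpha\log d/d$ for $2\ell\le d\le2d^*$, and
- $m(d)\ge(1-o(1))\,\alpha\log d/d$ for $2\ell\le d\le d^*/4$.

*Proof.* Let $m_i=W^{-1}\sum_{j\in I,\ a<j\le i}d_j$. By (4), for $i>a$,

$$\pi_i\le e^{-(1-\varepsilon)d_im_{i-1}},\qquad\text{and}\qquad\pi_i\ge\tfrac13e^{-(1+\varepsilon)d_im_{i-1}}\ \text{ if }d_i\le d^*/2.$$

The factor $1/3$ accounts for hub $1$. The increments of $m_i$ are at most $2d^*/W$. So the additive error of Lemma 2.2, for sums of these increments, is $2d^*\log^2n/W=o(1/d)$. Fix $\eta\in(0,1/2)$. It suffices to treat integers $d$, and we can take a union bound over them.

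For the upper bound, consider the hubs $i>a$ with $d_i\ge d$ and $m_{i-1}>(1+\eta)\alpha\log d/d$. Each has $\pi_i\le d^{-\alpha}$. By (3), the sum of their increments has compensator $O(d^{-\alpha}d^{2-\beta})=O(1/d)$. Hence $m(d)\le(1+\eta)\alpha\log d/d+O(1/d)$.

For the lower bound, suppose that $m(d)<(1-2\eta)\alpha\log d/d$. Then every hub with $d\le d_i<(1+\eta)d$ has $\pi_i\ge\frac13d^{-(1-\eta)\alpha}$. By (3), the sum of their increments has compensator $\Omega(d^{\eta\alpha-1})$. On the event of Lemma 2.2 this gives $m(d)=\Omega(d^{\eta\alpha-1})$. Since $d\ge2\ell\to\infty$, this is a contradiction. ∎

A first consequence is that the degree exponent of the selected hubs does not depend on $\beta$.

**Theorem 4.6.** Let $2<\beta<3$. A.a.s., uniformly for $2\log^2n\le d\le n^\gamma/\log n$,

$$|\{v\in I:\deg v\ge d\}|=(1+o(1))\,\frac{3-\beta}{2}\cdot\frac{W\log d}{d^2}.$$

*Proof.* Since $1/d_i=1/d-\int_d^{d_i}t^{-2}dt$, the left side equals

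$$1+W\Big(\frac{m(d)}d-\int_d^{2d^*}\frac{m(t)}{t^2}\,dt\Big).$$

By Lemma 4.5, the two terms in the bracket are $(1+o(1))\alpha\log d/d^2$ and $(1+o(1))\alpha\log d/(2d^2)$. The term $1$ is negligible because $\gamma<1/2$. ∎

We can now prove the main theorem.

**Theorem 4.7.** On $G_{sf}(\beta)$ with $2<\beta<3$, a.a.s.

$$R=(1+o(1))\,\frac e4\,(3-\beta)\Big(\frac{\beta-2}{\beta-1}\Big)^2\log^2n.$$

For $\beta=3$, a.a.s. $R=\Theta(\log n)$.

*Proof.* We treat the two cases separately.

*Case $2<\beta<3$.* By Lemma 4.5,

$$\sum_{i\in I,\ a<i\le N}\frac{d_i^2}W=2\ell\,m(2\ell)+\int_{2\ell}^{2d^*}m(t)\,dt=(1+o(1))\,\frac{\alpha\gamma^2}2\log^2n.$$

The clock is the compensator of $\sum_{i\in I,\,i>a}q_i$. Applying Lemma 2.2 to this sum divided by $q$, we get $s_N=(1+o(1))\frac12\alpha\gamma^2\log^2n$ a.a.s.

Fix $\eta\in(0,1)$. Lemmas 4.3 and 2.3(a) give $R\ge(e-\eta)s_N/2-O(1)$.

By Lemma 4.4, the hubs avoid $D_k$ for $k=\lceil(e+\eta)s_N+2\log n\rceil$. All other vertices have weight at most $3\ell$. By Corollary 3.2(a), the monotone paths among them have $O(\ell^{\alpha}+\log n)=o(\log^2n)$ vertices. Lemma 2.3(b) and (c) now give $R\le(e+\eta)s_N/2+o(\log^2n)$. Since $\eta$ is arbitrary, the claim follows.

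*Case $\beta=3$.* For the lower bound, let $a$ be the number of hubs of degree greater than $n^{1/4}$. For $i>a$ and $j<i$ we have $d_id_j/W=o(1)$. So by (3),

$$\pi_i\ge\exp\Big(-2d_i\sum_{j<i}d_j/W\Big)=\Omega(1).$$

Again by (3), each dyadic range of degrees in $[2\ell,n^{1/4}]$ contributes $\Omega(1)$ to $\sum_iq_i$. Thus $s_N=\Omega(\log n)$, and Lemma 4.3 gives $R=\Omega(\log n)$.

For the upper bound, we return to the numbering of Definition 2.1. Put $M=\lfloor n^{1/10}\rfloor$. If $v\le M$ and $u>v$, then $w_v-w_u=\Omega(n^{0.35})$. We have $p_{vz}\ge p_{uz}$ for every $z\ne u,v$, and the terms with $z\in V_0$ alone give $E\deg v-E\deg u=\Omega(n^{0.35})$. By Lemma 2.2 with $\eta=n^{-0.2}$ and $r=n^{0.3}$, a.a.s. all degrees are within $O(n^{0.3})$ of their means. So a.a.s. the order begins $1,2,\dots,M$.

As in (2), the expected number of paths $v_1<\dots<v_L$ in $[M]$ is $O(n\sigma^L/L!)$, where $\sigma=O(\log n)$. A.a.s. all such paths therefore have $O(\log n)$ vertices. Corollary 3.2(a) gives the same bound for monotone paths outside $[M]$. Every monotone path splits into two such parts, so Lemma 2.3(c) gives $R=O(\log n)$. ∎

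## 5. Sensitivity to the failure of one vertex

Let $I^v$ be the greedy MIS of $G-v$ for the *same* order. This models a vertex that fails after the degrees have been exchanged. We show that the difference between $I$ and $I^v$ grows exponentially in the clock, so that $O(\log n)$ units of clock suffice to spread it.

**Theorem 5.1.** Let $2<\beta<3$. There are constants $C,c>0$ such that a.a.s. every $v\in I$ of degree at least $\exp(C\sqrt{\log n})$ satisfies $|I\triangle I^v|\ge cn/\log^4n$. Consequently, a.a.s. $\frac1n\sum_v|I\triangle I^v|=n^{1-o(1)}$.

*Proof.* Let $M$ be the largest integer with $2^{M+1}\ell\le\exp(C\sqrt{\log n})$. For $1\le t\le M$, let $U_t$ be the set of hubs with $2^t\ell\le d_i<2^{t+1}\ell$. The sets $U_M,\dots,U_1$ are consecutive intervals. Their union is $(a',N]$ for some $a'\ge a$.

With $d=2^t\ell$, Lemma 4.5 gives

$$\sum_{i\in I\cap U_t}q_i\ge d\,\big(m(d)-m(2d)\big)=\big(\tfrac12+o(1)\big)\alpha\log d.$$

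So by Lemma 2.2, a.a.s.

$$\sum_{i\in U_t}\pi_iq_i\ge\frac\alpha3\log(2^t\ell)\qquad(1\le t\le M).\tag{11}$$

Summing over $t$ gives $s_N-s_{a'}\ge42\log n$, provided $C$ is large.

Fix a hub $v\le a'$, and put $X_i=|(I\triangle I^v)\cap[i]|$. For $i>a'$, let $g$ and $g'$ be $(1-2\varepsilon)q_i$ times the number of earlier hubs in $I^v\setminus I$ and in $I\setminus I^v$, respectively. Put $u=\Pi_i(I\cup I^v)$. By (5), we have $u\le\pi_ie^{-g}$ and $\Pi_i(I^v)-u\ge u(1-e^{-g'})$. Hence

$$Q(i\in I\triangle I^v\mid\mathcal F_{i-1})=\pi_i+\Pi_i(I^v)-2u\ge\pi_i\big(1-e^{-g-g'}\big)\ge\tfrac12\pi_i\min\{q_iX_{i-1},1\}.$$

Define

$$B_i=\sum_{a'<j\le i}\pi_jq_j\min\{X_{j-1},1/q_j\}.$$

By Lemma 2.2 with $\eta=1/2$ and $r=4\log n$, a.a.s. $X_i\ge B_i/4-4\log n$ for all $v$ and $i$. The rest of the argument is deterministic.

Suppose that $v\in I$. Then $X_{a'}\ge1$, so $B_i\ge s_i-s_{a'}$. Let $i_0$ be the first index with $B_{i_0}\ge32\log n$. Then $s_N-s_{i_0}\ge9\log n$, and $X_i\ge B_i/8$ for all $i\ge i_0$.

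If $X_{j-1}<1/q_j$ held for all $j>i_0$, we would have

$$B_j\ge B_{j-1}(1+\pi_jq_j/8)\ge B_{j-1}e^{\pi_jq_j/9}$$

for all these $j$. This would give $X_N\ge B_N/8>n$, which is impossible. So some $j>i_0$ has $X_{j-1}\ge1/q_j$.

Let $U_t$ contain this $j$, and put $h_t=W/(8\cdot4^t\ell^2)$. Then $1/q_j\ge h_t$, so $X\ge h_t$ at the end of $U_t$. If $t>1$, the minimum in the definition of $B$ is at least $h_t$ throughout $U_{t-1}$. By (11), at the end of $U_{t-1}$ we have

$$X\ge B/8\ge\frac{\alpha\log\ell}{24}\,h_t\ge4h_t=h_{t-1}.$$

By induction, $X_N\ge h_1=W/(32\log^4n)$. This proves the first claim. By Theorem 4.6 there are $n^{1-o(1)}$ vertices to which it applies, which gives the second. ∎

**Note 2.** For $\beta>3$ the situation is the opposite: $E\big[\frac1n\sum_v|I\triangle I^v|\big]=O(1)$. Indeed, each vertex of $I\triangle I^v$ ends a monotone path that starts at $v$. By Lemma 3.1, the expected number of monotone paths with at most $\log^3n$ vertices is $O(n)$. A longer one exists with probability $o(n^{-2})$.

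## 6. Conclusion and future works

We determined the running time of the hubs-first MIS algorithm on Chung–Lu scale-free networks, up to a factor $1+o(1)$ for every $\beta>2$ other than $3$. Below the exponent $3$, the algorithm needs order $\log^2n$ phases and its output is highly unstable, whereas the reversed order finishes in sublogarithmic time.

The constant $c_\beta$ vanishes at both ends of $(2,3)$. It is largest at $\beta=(1+\sqrt{17})/2$, where it is about $0.039$. Since it is this small, our results should be read as asymptotic statements, and we make no claim about networks of practical size.

Three questions remain open. The first is the leading constant at $\beta=3$. The second is whether the bound $n/\log^4n$ in Theorem 5.1 can be raised to $\Omega(n)$. The third is whether the slowdown persists in scale-free models with geometry, such as hyperbolic random graphs.
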